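# How Much Spill-Back Does Resilience Need? Upstream Signaling in Dynamical Networks with Cascading Failures

Claude

*Autonomous unpublished manuscript*

## I. Overview

A router can steer traffic away from damage only if news of the damage reaches it, and that news must travel against the flow. In the dynamical networks of Como, Savla, Acemoglu, Dahleh and Frazzoli [1], it travels by *spill-back*: a node whose outgoing links are full fails, and its incoming links stop. They observed that this can raise the margin of resilience above that of the infinite-buffer model [2], and they bounded the margin from above on tree-like topologies. Related bounds, for disturbances spread over time, appear in [3]. In general these margins fall short of the residual capacity $C-\lambda$, the min-cut capacity minus the inflow. That value is attained, for time-invariant perturbations, if the outflow of each link responds continuously to the densities downstream of it [4].

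A spill-back is one upstream signal per link over the life of the network, whereas the feedback in [4] never stops. This paper asks how many upstream signals resilience requires. We consider one origin-destination pair and deterministic policies. Nodes know the nominal network, may cap the outflow of their own outgoing links, and communicate instantaneously. Only upstream messages are counted. We prove three results.

- On **every** network with $m$ links, cyclic or not, $O(\varepsilon^{-2}\log^7(m/\varepsilon))$ signals per link give margin at least $C-\lambda-\varepsilon C$. These signals may be long. The bound does not depend on path lengths, capacities or buffer sizes.
- Against disturbances spread over time, some networks require $\Omega(\log m\,\log(1/\varepsilon))$ signals on some link, whatever their length.
- On networks of depth $L$, $O(L\log(1/\varepsilon))$ one-bit signals per link suffice, and this order is optimal in the worst case. On tree-like topologies the Strahler number replaces the depth.

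The closest problem in distributed computing is the resource controller of Afek, Awerbuch, Plotkin and Saks [6], which Emek and Korman [7] related to list labeling. That problem has a single global budget and counts messages in total. Here every link has its own capacity, and the count is per link. Other borrowed ideas are credited where they are used.

## II. Model formulation

The topology is a directed graph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{0,\dots,n\}$ and $m$ links. Cycles and parallel links are allowed. No link enters the origin $0$ or leaves the destination $n$, and every node lies on a path from $0$ to $n$. Link $e$ has tail $\sigma(e)$ and head $\tau(e)$, and $\mathcal E_v^+,\mathcal E_v^-$ are the links leaving and entering $v$. The *ancestors* of $v$ are the nodes that can reach $v$, including $v$. The *depth* $L$ is the largest number of links on a simple path from $0$ to $n$.

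As in [1], link $e$ has a density $\rho_e\in[0,\rho_e^{\max}]$ and a flow function $\mu_e$. This function vanishes at both endpoints, and is continuously differentiable and strictly increasing on $[0,\rho_e^{\max})$. Its supremum is the capacity $f_e^{\max}<\infty$. The min-cut capacity is $C$, and the inflow is a constant $\lambda\in(0,C)$. The initial densities are fixed and below their maxima. A link fails permanently when its density reaches $\rho_e^{\max}$, and a node $v\ne n$ fails when all its outgoing links have failed. We write $\chi_v(t)$ for the indicator that $v$ has not failed.

A *disturbance* is a family of functions $0\le\tilde\mu_e(t,\rho_e)\le\mu_e(\rho_e)$ that are piecewise constant in $t$ and locally Lipschitz in $\rho_e<\rho_e^{\max}$. Its magnitude is
$$\|\delta\|_1=\sum_e\delta_e,\qquad \delta_e:=\sup_{t,\rho_e}\{\mu_e(\rho_e)-\tilde\mu_e(t,\rho_e)\}.$$
The perturbations of [1] are time-invariant disturbances. Dependence on time is allowed in [3]. The dynamics are
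$$\dot\rho_e=\lambda_{\sigma(e)}(t)\,G_e(t)-f_e(t),\qquad f_e(t)=\chi_{\tau(e)}(t)\min\{q_e(t),\tilde\mu_e(t,\rho_e)\},\tag{1}$$
where $\lambda_0(t)=\chi_0(t)\lambda$ and $\lambda_v(t)=\sum_{e\in\mathcal E_v^-}f_e(t)$ for $v\neq0$. Node $v$ chooses a probability vector $G$ on its surviving outgoing links, and a *limit* $q_e\in[0,\infty]$ for each of them. Limits are absent from [1], and correspond to the capacity reductions and speed limits of [5]. The network is *transferring* if $\frac1t\int_0^t\lambda_n(s)\,ds\to\lambda$.

A *signal* on $e$ is a time-stamped message of any length from $\tau(e)$ to $\sigma(e)$. The failure of $\tau(e)$ counts as a signal, and the destination sends none. Communication is instantaneous and unaffected by the disturbance. It may take several rounds at one instant, in which case the stamp records the round.

A *distributed policy* for disturbances of magnitude less than $\gamma$ assigns to each of them a solution of (1) and a list of signals on every link, subject to two conditions.

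**(a)** If two disturbances agree on $[0,T)$, then so do the signals sent in $[0,T)$.

**(b)** Let $\mathcal U\subseteq\mathcal V\setminus\{n\}$ be a set that no link enters. Suppose two disturbances agree on the links with tail in $\mathcal U$ and produce the same signals on the links leaving $\mathcal U$. Then they produce the same flows $f_e(\cdot)$ on the links with tail in $\mathcal U$.

These conditions hold for any well-posed deterministic rule in which a node acts on the nominal data, its local history and the messages it has received. They allow a node to know everything that its ancestors know.

The *margin of resilience with $k$ signals*, $\gamma_k$, is the supremum of those $\gamma\geq0$ for which some such policy is always transferring and never puts more than $k$ signals on a link. Clearly $\gamma_k\le C-\lambda$. The locally responsive policies of [1] have $k=1$ and $q_e=\infty$.

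## III. Results

**(a)** Our main result holds for all topologies.

**Theorem 1 (Polylogarithmically many signals suffice).** *For every network and every $0<\varepsilon\le1/2$,*
$$\gamma_k\ge C-\lambda-\varepsilon C\qquad\text{whenever}\qquad k\ge 8\,\varepsilon^{-2}\big\lceil10\ln(13m/\varepsilon)\big\rceil^{7}.$$
*The policy observes the disturbance only through link densities, and no link fails.*

The natural approach is for each node to report a cautiously rounded estimate of the capacity below it. The rounding losses then add up along a path, so the number of signals grows with the depth. Our policy rounds optimistically instead. Unreported damage produces surplus flow downstream, and a node at which the surplus accumulates orders a correction. Theorem 1 concerns the number of signals only, and the policy uses long messages and many rounds.

**(b)** Next we show that the number of signals must grow with the network. As in [1], a topology is *tree-like* if it is acyclic and only the destination can be reached from the origin by two distinct paths. The other nodes then form a tree rooted at the origin, and we call the links into $n$ *exit links*. Give the leaves of this tree order $1$. Give any other node the largest order of its children, increased by one if at least two children attain it. The order $h$ of the origin is the *Strahler number*, and $h\le1+\log_2n$.

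**Theorem 2 (Upper bound on the margin).** *Let the topology be tree-like with $h\ge3$, and let the exit links form a minimum cut. Let $f_{\min}$ be the smallest capacity of an exit link, and put $R:=\min\{\lambda,\ C-\lambda,\ 2^{h-2}f_{\min}\}$. Then, for all $k\ge1$,*
$$\gamma_k\le C-\lambda-R\,e^{-16k/(h-2)}.$$

For example, take the complete binary tree with $h$ levels. Give each leaf one exit link of capacity $1$, give the other links large capacities, and let $\lambda=C/2$. Then $L=h$, $m=3\cdot2^{h-1}-2$ and $R=C/2$. A margin of $C-\lambda-\varepsilon C$ therefore requires
$$k\ge\frac{h-2}{16}\,\ln\frac1{2\varepsilon}.$$
Moreover, $k$ signals secure at most a fraction $16k/(h-2)$ of the residual capacity. The proof uses disturbances spread over time, and makes no claim about time-invariant ones.

**(c)** The exponent in Theorem 2 has the right order. Fix an acyclic maximum flow, and keep only the links in its support. A *stem* is a directed path whose interior nodes each have one incoming link. Partition the links into stems, and let $B$ be the largest number of stems that share a link with a single origin-destination path.

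Taking single links as stems gives $B\le L$. On a tree-like topology one can achieve $B\le h+1$. To do so, continue each stem toward a child of highest order until it reaches the destination, which has order $0$. A path that changes stem then moves to a node of strictly lower order.

**Theorem 3 (One-bit signals).** *For every network and every such partition, there is a single distributed policy with the following property. If $\|\delta\|_1\le C-\lambda-\varepsilon C$ for some $\varepsilon>0$, then no link fails, the network is transferring, and each link carries at most $30B\log_2(2/\varepsilon)$ signals of one bit each. Hence*
$$\gamma_k\ge C-\lambda-2C\cdot2^{-k/(30B)}.$$

This policy withstands every disturbance of magnitude below $C-\lambda$ with finitely many signals. When the stems are single links, its downstream messages are also single bits and obey a bound of the same order.

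**Corollary.** *Under the assumptions of Theorem 2,*
$$R\,e^{-16k/(h-2)}\le C-\lambda-\gamma_k\le2C\cdot2^{-k/(30(h+1))}.$$
*For $L\ge3$ and $k\geq1$, the supremum of $(C-\lambda-\gamma_k)/C$ over all networks of depth at most $L$ and all inflows lies between $\frac12e^{-16k/(L-2)}$ and $2\cdot2^{-k/(30L)}$.*

## IV. Proofs

Notation introduced in the proof of one theorem is local to that proof.

### A. Two lemmas

Both of our policies use only the support of an acyclic flow, and give all other links limit zero. The limits are piecewise constant and, following [5], *balanced*:
$$\lambda\le\sum_{e\in\mathcal E_0^+}q_e,\qquad\sum_{e\in\mathcal E_v^-}q_e\le\sum_{e\in\mathcal E_v^+}q_e\quad(v\ne0,n).$$
Each node splits its inflow in proportion to the limits of its outgoing links. Each link in use has a level $\hat\rho_e<\rho_e^{\max}$, which its tail always sets above the current density. An *alarm* occurs when $\rho_e$ reaches $\hat\rho_e$. Limits and levels change only at instants when some alarm occurs.

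**Lemma 1.** *Suppose that before time $t$ the limits were balanced and finitely many alarms occurred. If $e$ raises an alarm at $t$, then $q_e>0$ and $\delta_e\ge\mu_e(\hat\rho_e)-q_e$. If the limits are always balanced and the total number of alarms is finite, then no link fails and the network is transferring.*

*Proof.* By balance, the inflow of $e$ is at most $q_e$. There are times $s\uparrow t$ with $\dot\rho_e(s)>0$. At these times $0\le f_e(s)<q_e$, so $\tilde\mu_e(s,\rho_e(s))<q_e$. Letting $s\uparrow t$ gives the first claim. For the second, the densities never exceed their levels, so nothing fails. The stored mass is bounded, so the average outflow tends to $\lambda$. ∎

The second lemma is due to Khas'minskii [8].

**Lemma 2.** *Let $b\ge0$ be a function on the states of a Markov chain with finite lifetime, and let $S$ be its sum along the trajectory, including the initial state. Suppose that $\mathbb E_uS\le c$ for $u=v$ and for every $u$ with $b_u>0$. Then $\mathbb E_ve^{S/(2c)}\le2$.*

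*Proof.* If $x_i$ is the $i$-th term of $S$, then $S^r\le r!\sum_{i_1\le\dots\le i_r}x_{i_1}\cdots x_{i_r}$. The Markov property gives $\mathbb E_vS^r\le r!\,c^r$. Now sum the exponential series. ∎

### B. Proof of Theorem 1

Assume $\|\delta\|_1<C-\lambda-\varepsilon C$. Steps 1–4 define the policy, and Steps 5–7 analyze it.

**Step 1: lanes and limits.** Put $N=\lceil12m/\varepsilon\rceil$ and $\omega=C/N$. Decompose an acyclic maximum flow into at most $m$ paths, and round each path flow down to a multiple of $\omega$. This gives a flow $g$ of value $M\omega$, where $N-m\le M\le N$. In particular $11m/\varepsilon\le M\le13m/\varepsilon$. We work in the support of $g$ and set
$$\ell=\lceil10\ln M\rceil,\quad \theta=\frac{\varepsilon}{\ell^5},\quad\alpha=\theta\ell^4,\quad K=\Big\lceil\frac{10\ell}{\theta\varepsilon}\Big\rceil,\quad J=\lfloor\log_2M\rfloor+1.$$
Since $M\ge22$, we have $\ell\ge31$ and $4J\le\min\{\ell,M\}$.

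For bookkeeping, regard link $e$ as $g_e/\omega$ parallel *lanes*, and let $d_v$ be the number of lanes leaving $v$. Let $P$ be the random path from $0$ to $n$ that leaves each node by a uniformly chosen lane. Every lane lies on $P$ with probability $1/M$. For $v\in P$, let $P_v$ be the part of $P$ up to and including $v$. For a vector $b$ indexed by the non-destination nodes, $b(P)$ and $b(P_v)$ denote its sums along these paths.

All lanes start *open*, and some will be closed permanently. A path is open if all its lanes are. The open lanes and a vector $a\ge0$ determine a *potential*
$$H_n=1,\qquad H_v=\frac{e^{a_v}}{d_v}\sum_{\text{open lanes }(v,w)}H_w,\tag{2}$$
and a measure on paths
$$\nu(F)=\mathbb E\big[F(P)\,e^{a(P)};\ P\text{ open}\big],$$
whose total mass is $H_0$. For a set of nodes $W$, write $\nu(W)$ for the measure of the paths that meet $W$. Also put $p(W)=\mathbb P(P\text{ is open and meets }W)$, so that $p(W)\le\nu(W)$.

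Each lane receives the limit $\lambda\,\nu(P\text{ uses the lane})/H_0$, and $q_e$ is the sum over the lanes of $e$. These limits form a flow of value $\lambda$, so they are balanced. A node computes them by dividing the total limit entering it among its open lanes $(v,w)$ in proportion to $H_w$.

Alarm levels are chosen with $\mu_e(\hat\rho_e)\ge g_e-\omega$. An alarm on $e$ closes one open lane of $e$ and resets its level. Initially $a=0$ and $H=1$. If $a$ stayed zero, every closure would have to be reported all the way to the origin. The vector $a$ records what has been left unreported.

**Step 2: packets and sweeps.** The vector $a$ is kept as a sum of nonnegative vectors called *packets*. Each packet $b$ has a *rank* and a *territory* $T\subseteq\mathcal V\setminus\{n\}$, with the following property.

> (T) Either $T$ is empty and $b$ is supported on at most one node, or $T$ is connected as an undirected graph and every node in the support of $b$ lies in $T$ or has a link into $T$.

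The state changes only through *sweeps*. An *alarm sweep* is given a lane to close, and has $W=\mathcal B=\emptyset$. A *merge sweep* is given a family $\mathcal B$ of packets of equal rank, and a connected set $W$ that meets the support of each. With $H$ the current potential, a sweep proceeds as follows.

1. Close the given lane, or delete the packets in $\mathcal B$. Let $a'$ be the sum of the remaining packets, and let $H'\le H$ be the resulting potential. Put $\Omega=\{u:H'_u<e^{-\theta}H_u\}$. The nodes of $W\cup\Omega$ are *recruited* by this sweep.
2. If this is the $K$-th sweep to recruit some node, *retire* that node by closing all its outgoing lanes. Recompute $H'$ and $\Omega$, and repeat until no node remains to be retired. The set $\Omega$ can only grow.
3. Put $H''=\min\{H,e^\theta H'\}$. Create the packet $b$ defined by
$$H''_u=\frac{e^{a'_u+b_u}}{d_u}\sum_{\text{open lanes }(u,w)}H''_w,$$
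with $b_u=0$ where $H'_u=0$. Its territory is the union of $W$, $\Omega$ and the territories of the packets in $\mathcal B$. Its rank is $0$ for an alarm, and one more than the rank of $\mathcal B$ for a merge.

With $b_u=0$, the right side of the last display is at most both $H_u$ and $e^\theta H'_u$, and is at least $H'_u$. Thus $b$ is well defined and nonnegative, and $H''$ is the new potential. The potential never increases, so $H\le1$ always. It changes exactly on $\Omega$.

To verify (T), call $u$ a *site* if the sweep closed a lane leaving $u$ or if $a'_u<a_u$. If $u\in\Omega$ is not a site, then $H'_u/H_u$ is a weighted average of the same ratio over successors of $u$. So one of those successors lies in $\Omega$. Hence every node of $\Omega$ is joined within $\Omega$ to a site.

In part 1 of an alarm sweep there is a single site. In part 1 of a merge, every site lies in or has a link into the connected set formed by $W$ and the old territories. The sites added in part 2 have already been recruited. So the new territory is connected, or else it is empty and there is a single site. Finally, $b_u=0$ unless $u$ is a site, lies in $\Omega$, or has a successor in $\Omega$. This proves (T).

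**Step 3: when to merge.** Put $\Gamma_v=\mathbb P(v\in P,\ P_v\text{ open})$ and
$$X_v(b)=\mathbb E\big[b(P_v)\,\big|\,v\in P,\ P_v\text{ open}\big],$$
with $X_v=0$ if $\Gamma_v=0$. Under this conditioning, $P_v$ read backward is a Markov chain. It moves from $w$ along an open lane $(u,w)$ with probability $\Gamma_u/(d_u\Gamma_w)$. Thus $X_v(b)$ is the expected sum of $b$ along this *backward chain* started at $v$.

Call $v\ne n$ *visible* if $\Gamma_vH_v\ge M^{-4}$. An invisible node stays invisible. Let $a^j$ be the sum of the packets of rank $j$. A visible node $v$ *triggers* rank $j$ if $X_v(a^j)>\theta\ell^2$. A rank that no node triggers is *quiet*.

Suppose $v$ triggers rank $j$. For $1\le i\le\ell$, let $W_i$ consist of the nodes that reach $v$ by an open path on all of whose nodes $X(a^j)>i\theta\ell$. Then $W_1\supseteq\dots\supseteq W_\ell\ni v$. As in region growing [9], choose the least $i<\ell$ with
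$$\nu(W_i)\le2\nu(W_{i+1})+1/M.\tag{3}$$
Such an $i$ exists, since otherwise $\nu(W_1)>(2^{\ell-1}-1)/M>1$. Node $v$ orders the merge with $W=W_i$, where $\mathcal B$ is the family of rank-$j$ packets whose support meets $W_i$.

The other rank-$j$ packets vanish on $W_i$, and the backward chain can leave $W_i$ only at a node where $X(a^j)\le i\theta\ell$. These packets therefore contribute at most $i\theta\ell$ to $X$ on $W_i$. Writing $b_{\mathcal B}$ for the sum of the packets in $\mathcal B$, we get
$$X_u(b_{\mathcal B})>\theta\ell\qquad\text{for all }u\in W_{i+1}.\tag{4}$$

Sweeps are performed one at a time. A merge of rank $j$ is performed only when all higher ranks are quiet, and an alarm sweep only when all ranks are quiet. Thus **a rank is quiet just before any packet of that rank is created**. Merging by ranks is in the spirit of the logarithmic method [10].

A retired node has potential zero and no open outgoing lane, so it is never recruited again.

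**Step 4: communication.** Each node stores its open lanes, its recruitment count, and the potentials of itself and its successors. For each packet that is positive at the node, it also stores the local value, identity, rank and territory. All of this is passed downstream. From the records of its ancestors, $v$ can compute $\Gamma_v$, $X_v$ and the sets $W_i$. It can also compute $\nu(W_i)$, by splitting paths at their first node in $W_i$.

A sweep changes $H'$ only at ancestors of the sites, and the records of these ancestors determine its outcome. An alarm sweep can therefore be computed by the tail of the lane alone. For a merge, $v$ sends a request along a spanning tree of the union of $W$ and the old territories, and collects the records known there along the same tree. In both cases the outcome is then sent through the new territory and across every link entering it. By (T), this reaches every node whose record changes. Hence

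> (S) a sweep uses at most three signals on each link whose head is in the new territory, and none on other links.

The priority rule is enforced without signals, by a fixed timetable of rounds. Let $\Pi_J$ be empty. Let $\Pi_j$ consist of $M+1$ repetitions of the following pass: for each node $v$ in turn, run $\Pi_{j+1}$ and then let $v$ order a merge if it triggers rank $j$. At an alarm instant, each link in turn has a slot for its alarm sweep, followed by $\Pi_0$. An alarm is skipped if its link has no open lane left. The limits are updated at the end.

We show below that there are at most $M$ merges in all and that every rank is below $J$. Some pass of $\Pi_j$ then contains no merge, so $\Pi_j$ ends with all ranks $\ge j$ quiet. Each node acts only on what it has observed or received, so (a) and (b) hold.

**Step 5: the unreported damage is small along almost every path.** In this step and the next, assume that the number $A$ of alarm sweeps so far is at most $M$. Step 7 verifies this by induction.

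Consider a packet $b$ at its creation. Let $Q$ be the chain that leaves each node by an open lane $(u,w)$ chosen in proportion to $H'_w$. By (2), if $H'_u>0$, the sum $S$ of $b$ along this chain satisfies
$$\mathbb E^Q_u\,e^{S}=H''_u/H'_u\le e^\theta.$$
So $\mathbb E^Q_uS\le\theta$, and Lemma 2 gives $\mathbb E^Q_0e^{S/(2\theta)}\le2$ whenever $H'_0>0$.

If $H''_v>0$, the probability under $Q$ of an open path from $0$ to $v$ is at least its probability under $\mathbb P$ times $H'_v/H'_0$. This factor is at least $H''_v/2$. Afterwards lanes only close and potentials only decrease. Hence, at that time and all later times, every visible $v$ satisfies
$$\mathbb E\big[e^{b(P_v)/(2\theta)}\,\big|\,v\in P,\ P_v\text{ open}\big]\le\frac4{\Gamma_vH_v}\le4M^4.\tag{5}$$
By Jensen's inequality, $X_v(b)\le2\theta\ln(4M^4)\le\theta\ell$.

Comparing this with (4) at the triggering node shows that **every merge combines at least two packets**. So there are at most $A$ merges, and a packet of rank $j$ descends from at least $2^j$ alarms. In particular, all ranks are below $J$.

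We claim that, between any two sweeps,
$$\nu(F)\le e^\alpha\,\mathbb E[F(P);\ P\text{ open}]+M^{-2}\qquad\text{for all }0\le F\le1.\tag{6}$$

Call $P_v$ *good* if it is open and all its nodes are visible. Consider the following property of a vector $c$:
$$\mathbb E\big[e^{c(P_v)/(2\theta\ell^2)};\ v\in P,\ P_v\text{ good}\big]\le4M^4\quad\text{for all }v\ne n.\tag{7}$$
For fixed $c$, it persists once it holds, because the set of good paths only shrinks. Every packet satisfies (7), by (5). The vector $a^j$ satisfies (7) at any moment when rank $j$ is quiet. This follows from Lemma 2, applied to the backward chain and the restriction of $a^j$ to the visible nodes.

By the priority rule, the current $a^j$ is at most its value at an earlier quiet moment plus one packet. So $a$ is bounded by a sum of at most $2J\le\ell/2$ vectors satisfying (7). Convexity gives
$$\mathbb E\big[e^{a(P_v)/(\theta\ell^3)};\ v\in P,\ P_v\text{ good}\big]\le4M^4.$$

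Now take an open path with $a(P)>\alpha$. Let $v$ be its first node that is invisible or has $a(P_v)>\alpha$. We bound the $\nu$-measure of the paths with a given $v$.

- If $v$ is invisible, it is at most $e^\alpha\Gamma_vH_v\le2M^{-4}$.
- If $v$ is visible, then $P_v$ is good and $a(P_v)\le a(P_v)/(\theta\ell^3)+\alpha-\ell$. Since $H_v\le1$, the measure is at most $4M^4e^{\alpha-\ell}\le2M^{-4}$.

There are at most $n\le m\le M/2$ choices of $v$. The paths with $a(P)>\alpha$ therefore have measure at most $M^{-2}$, which proves (6).

**Step 6: retirement closes few paths.** For a sweep $s$, let $\kappa_s$ be the probability that $P$ is open before $s$ and meets a node retired in $s$. Define the *weight* $w_s$ of the new packet as $\kappa_s+1/M$ for an alarm sweep. For a merge, define it as $\kappa_s$ plus the weights of the packets in $\mathcal B$. Thus $w_s\ge1/M$.

The *mass* of a packet is $|b|=\mathbb E[b(P);\ P\text{ open}]$, and it can only decrease with time. At creation,
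$$|b|\le\mathbb E\big[e^{a'(P)}(e^{b(P)}-1);\ P\text{ open}\big]=H''_0-H'_0\le H_0-H'_0.$$

For the rest of this step, $\nu$ and $p$ refer to the state just before the sweep. We have $H_0-H'_0=\nu(F)$, where $F=1$ on the paths that the sweep closes and $F=1-e^{-b_{\mathcal B}(P)}$ on the others. By (6),
$$H_0-H'_0\le e^\alpha\Big(|b_{\mathcal B}|+\kappa_s+\frac{\mathbf 1_{\rm alarm}}M\Big)+\frac{w_s}M.$$
Induction on the rank $j$ of the new packet gives
$$|b|\le H_0-H'_0\le(e^\alpha+1/M)^{j+1}w_s\le2w_s,\tag{8}$$
where the last step uses $J(\alpha+1/M)\le3/8$.

Next we bound the probability of meeting the recruited set. Let $\nu'$ be the measure associated with $H'$. It is at most $\nu$ on every path. Splitting paths at their first node in $\Omega$ gives $\nu'(\Omega)\le e^{-\theta}\nu(\Omega)$. Hence $(1-e^{-\theta})\nu(\Omega)\le H_0-H'_0$, and so $p(\Omega)\le4w_s/\theta$.

For a merge, split the open paths at their last node in $W_{i+1}$. The Markov property, (4) and (8) give
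$$\theta\ell\,p(W_{i+1})\le|b_{\mathcal B}|\le2w_s.$$
By (3) and (6),
$$p(W)\le\nu(W_i)\le\frac{8w_s}{\theta\ell}+\frac2M\le\frac{w_s}\theta.$$
For both kinds of sweep, therefore, $p(W\cup\Omega)\le5w_s/\theta$.

Put $\kappa=\sum_s\kappa_s$. A path counted in $\kappa_s$ is closed by $s$, so it is counted only once and $\kappa\le1$. Such a path met the recruited set in $K$ sweeps, and was open before each of them. Also, each term $\kappa_s$ or $1/M$ enters the weight of at most one packet of each rank. Consequently
$$K\kappa\le\frac5\theta\sum_sw_s\le\frac{5J}\theta\Big(\frac AM+\kappa\Big)\le\frac{10J}\theta.$$
By the choice of $K$, this gives $\kappa\le\varepsilon/4$.

**Step 7: conclusion.** We prove by induction over the alarm instants that
$$A\le\|\delta\|_1/\omega+2m,\qquad H_0>0,\qquad\text{and every lane has limit at most }\omega.$$
The first bound gives $A\le(1-\varepsilon)N+2m\le M$, so Steps 5 and 6 apply. Since $H_0\ge\mathbb P(P\text{ open})\ge1-A/M-\kappa$,
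$$\omega MH_0\ge C-3m\omega-\|\delta\|_1-\kappa C\ge\lambda+\varepsilon C/2\ge\lambda(1+\varepsilon/2).$$
By (6), the limit of a lane is at most $\lambda(e^\alpha+1/M)/(MH_0)$. This is at most $\omega$, because $e^\alpha+1/M\le1+\varepsilon/2$. So the first statement implies the other two, and it holds initially.

Suppose next that $e$ raises an alarm after $r$ earlier alarm sweeps on $e$. Then $q_e\le g_e-r\omega$, and Lemma 1 gives $\delta_e\ge(r-1)\omega$. So $r+1\le\delta_e/\omega+2$. Summing over the links completes the induction.

There are thus finitely many alarms. By Lemma 1, no link fails and the network is transferring.

It remains to count signals. A node lies in a new territory only if it was recruited by that sweep or by one from which the new packet descends. It is recruited at most $K$ times, and each packet has at most one descendant of each rank. So it lies in at most $KJ$ territories. By (S), every link carries at most $3KJ\le8\ell^7/\varepsilon^2$ signals. ∎

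### C. Proof of Theorem 2

The adversary attacks the innermost member of a nested chain of heavily loaded subtrees. This idea comes from lower bounds for list labeling [11], [12].

Put $d=h-1$, and choose the unit of flow so that $R=2^{d-1}$. Every exit link then has capacity at least $1$. Consider a policy that is transferring, with at most $k$ signals per link, for all disturbances of magnitude less than $\gamma$. It suffices to show that every $D^*\in(0,R)$ with $C-\lambda-R+D^*\le\gamma$ satisfies
$$\Theta:=\ln\frac R{R-D^*}\le\frac{16k}{d-1}.$$

**A binary skeleton.** A node of order at least $l+1\ge2$ has two proper descendants of order at least $l$ with disjoint subtrees. Starting with the origin at level $d$, we can therefore mark $2^{d-l}$ nodes at each level $l=d,\dots,0$. Each marked node at level $l\ge1$ has two *marked children* at level $l-1$, which are descendants of it with disjoint subtrees. We also mark one exit link in the subtree of each level-$0$ node.

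**Scenarios.** We construct disturbances numbered $0,1,2,\dots$, which only rescale the flow functions of exit links. Scenario $0$ reduces the total exit capacity to $\lambda+R$ and leaves at least $1$ on every marked exit link. This is possible because $2^d=2R\le\lambda+R\le C$. Each later scenario adds one reduction on a marked exit link.

Let $D_i$ be the sum of these further reductions in scenario $i$, whose magnitude is then $C-\lambda-R+D_i$. As long as $D_i<D^*$, the scenario is transferring and has at most $k$ signals per link.

The *load* of a marked node $v$ is $\limsup_t\frac1t\int_0^t\lambda_v$. If $v$ has level $l$, let $c_i(v)$ be $2^l$ minus the further reductions made in its subtree. Define $x_i(v)$ by
$$c_i(v)-x_i(v)=(\text{final exit capacity of the subtree of }v)-(\text{load of }v).$$
Then $x_i(v)$ differs from the load by a constant independent of $i$. Since the buffers are bounded, conservation of mass gives
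$$x_i(0)=R,\qquad x_i(v)\le c_i(v),\qquad x_i(v)\le x_i(v')+x_i(v''),$$
where $v',v''$ are the marked children of $v$. Also $c_i(v)=c_i(v')+c_i(v'')$.

The adversary maintains a chain $v_d=0,v_{d-1},\dots,v_0$ of marked nodes. Whenever it selects $v_{l-1}$, it takes the marked child of $v_l$ with the larger ratio $x_i/c_i$. That ratio is at least the ratio of $v_l$, so it is positive. The whole chain is selected in scenario $0$.

Fix $\xi>0$. To obtain scenario $i+1$, take a time later than every signal and every reduction of scenario $i$. At that time reduce the marked exit link below $v_0$ so that
$$\max\{0,\ x_i(v_0)-\xi\}<c_{i+1}(v_0)<x_i(v_0).$$
Stop if $D_{i+1}\ge D^*$. Otherwise, by (a), scenario $i+1$ contains all the signals of scenario $i$.

For $l<d$, apply (b) to the non-destination nodes outside the subtree of $v_l$. It shows that the load of $v_l$ is unchanged unless the link into $v_l$ carries a new signal. The load of $v_0$ has changed, since $x_{i+1}(v_0)\le c_{i+1}(v_0)<x_i(v_0)$. So there is a largest $j\in\{1,\dots,d\}$ such that the link into $v_{j-1}$ carries a new signal. The adversary reselects $v_{j-1},\dots,v_0$ in scenario $i+1$. Every step adds a signal, so the construction stops after finitely many steps.

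**The basic inequality.** Fix $D\in[0,D^*)$, and let $i$ satisfy $D_i\le D<D_{i+1}$. For $1\le l\le d$, let $t_l\le i$ be the last scenario in which $v_{l-1}$ was selected. Then $t_d\le\dots\le t_1=i$. Put
$$a_l(D)=D-D_{t_l},\qquad\varphi_l=\ln\frac{c_{t_l}(v_l)}{x_{t_l}(v_l)}.$$
In scenario $t_l$, the value of $\ln(c/x)$ at $v_{l-1}$ was at most $\varphi_l$. Since then its load has not changed, and all reductions have been made in its subtree. As $c(v_{l-1})\le2^{l-1}$,
$$\varphi_{l-1}\le\varphi_l-\frac{a_l-a_{l-1}}{2^{l-1}}\qquad(2\le l\le d).$$
At the two ends of the chain, using $c_i(v_0)\le1$, we have
$$a_1\le c_i(v_0)-x_i(v_0)+\xi\le\varphi_1+\xi,\qquad\varphi_d=\ln\frac{2R-D_{t_d}}R\le\frac{R-D+a_d}R.$$
Adding these inequalities, the terms in $a_d$ cancel because $R=2^{d-1}$. We obtain
$$\sum_{l=1}^{d-1}2^{-l}a_l(D)\le\frac{R-D}R+\xi.\tag{9}$$

**Counting signals.** The function $a_l$ grows with slope one and is reset to zero when $v_{l-1}$ is reselected. Each reset needs a new signal on the link into a marked node whose level is between $l-1$ and $d-1$. There are $2^{d-l+2}-2$ such links. The resets therefore cut $[0,D^*)$ into at most $k2^{d-l+2}=8kR/2^l$ intervals.

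If $\ln(R-D)$ drops by $u$ over one of these intervals, the integral of $a_l(D)/(R-D)^2$ over it is $e^u-1-u\ge u^2/2$. The drops sum to $\Theta$, so the Cauchy–Schwarz inequality gives
$$\int_0^{D^*}\frac{2^{-l}a_l(D)}{(R-D)^2}\,dD\ge\frac{\Theta^2}{16kR}.$$
Dividing (9) by $(R-D)^2$ and integrating yields
$$\frac{(d-1)\Theta^2}{16kR}\le\frac\Theta R+\frac\xi{R-D^*}.$$
Letting $\xi\to0$ completes the proof. ∎

### D. Proof of Theorem 3

Each stem keeps a small reserve, as the nodes in [6] do. It reports with an adaptive step [13], and the origin shrinks all steps when necessary, in the manner of [14].

**Stems.** Let $g$ be the maximum flow, $g_v$ its value through node $v$, and $g_i$ its value on the first link of stem $i$. Consider the random path that leaves each node in proportion to $g$. It enters stem $i$ with probability $\pi_i=g_i/C$, so $\sum_i\pi_i\le B$.

Let $p_{0j}$ be the probability that $j$ is its first stem, and $p_{ij}$ the probability that stem $j$ directly follows stem $i$. Thus $p_{ij}=g_j/g_i$ if $j$ starts at an interior node of $i$. If $j$ starts at the head $w$ of the last link $e$ of $i$, then $p_{ij}=g_eg_j/(g_ig_w)$.

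The matrix $p=(p_{ij})$ satisfies $p^B=0$, $\pi=\sum_{t<B}p_0p^t$ and $\pi p\le\pi$. So for nonnegative vectors $u$ and $b$,
$$u\le b+pu\quad\Longrightarrow\quad p_0u\le\pi b\quad\text{and}\quad\pi u\le B\,\pi b.\tag{10}$$

**The policy.** Put $\eta=1/(20B)$ and $r=1-\lambda/C$. Stem $i$ has an announced loss $y_i$, a certified damage $d_i$ and a step $s_i$. Initially $y_i=d_i=0$ and $s_i=\eta$. Write
$$\bar y_i=\min\{y_i,1\},\qquad z_i=\min\{1,\ d_i+(p\bar y)_i\}.$$
A *move* changes $y_i$ by $\pm s_i$ and then multiplies $s_i$ by $1+\eta$. So $s_i$ grows by $\eta$ times the distance moved.

For a link $e$ of stem $i$, let $\mathcal S(e)$ be the stems that start at interior nodes of $i$ upstream of $e$, including its tail. The limit of $e$ is
$$q_e=\Big[g_e-g_iy_i+\sum_{j\in\mathcal S(e)}g_j\bar y_j\Big]_+=\Big[g_i(1-y_i)-\sum_{j\in\mathcal S(e)}g_j(1-\bar y_j)\Big]_+.$$
Its alarm level satisfies $\mu_e(\hat\rho_e)\ge g_e(1-s_i)$, and is reset whenever $s_i$ is updated. At an alarm instant the following takes place.

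1. Each stem with an alarm replaces $d_i$ by $\max\{d_i,\ y_i-s_i-(p\bar y)_i\}$, using the values from before that instant. It then moves up once.
2. From downstream to upstream, each stem moves up while $y_i<z_i$.
3. While $p_0\bar y>r$, the origin orders a *zoom*. All steps are divided by $4$. Then, from downstream to upstream, each stem moves down while $y_i-s_i\ge z_i$.

The moves of a stem are decided by its last non-destination node, which receives the necessary data through downstream messages. Each move is reported back along the stem by a one-bit signal.

Call the state *settled* initially, after part 2, and after each zoom. By Lemma 1, an alarm on a link $e$ of stem $i$ implies $q_e>0$, and hence $y_i<1$. It also implies
$$\delta_e\ge g_e(1-s_i)-q_e\ge g_i\big(y_i-s_i-(p\bar y)_i\big).$$
Therefore $D:=\pi d\le\|\delta\|_1/C\le r-\varepsilon$.

In every settled state,
$$z_i\le y_i\le z_i+2s_i.\tag{11}$$
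Indeed, part 1 ensures $z_i\ge y_i-s_i$ before the upward move. In part 2 the targets $z_i$ only rise, and a move overshoots by less than one step. In a zoom the targets only fall, and the descent stops less than one step above the target.

The limits are balanced. At an interior node of a stem, this follows from the second formula for $q_e$. If $e$ is the last link of stem $i$ and has head $w\ne n$, then $y_i\ge(p\bar y)_i$ gives
$$q_e\le\frac{g_e}{g_w}\sum_{j\text{ starting at }w}g_j(1-\bar y_j),$$
and summing over the links into $w$ gives balance there. At the origin the limits total $C(1-p_0\bar y)\ge\lambda$, by part 3.

**Number of zooms.** Put $S=\pi s$. Take two settled states with no zoom between them, and mark the later one by primes. By (11), the vector $u=y'-y\ge0$ satisfies $u\le(d'-d)+2s'+pu$. By (10),
$$S'-S=\eta\,\pi u\le\frac{D'-D+2S'}{20},\qquad\text{so}\qquad S'\le\frac{20S+D'-D}{18}.\tag{12}$$
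During a zoom, the decrease $u$ of $y$ satisfies $u\le2s+pu$, with $s$ taken before the zoom. So a zoom replaces $S$ by at most $S/4+S/10=7S/20$.

Let $S_t,D_t$ be the values just before the $t$-th zoom. By (10) and (11), $r<p_0\bar y\le D_t+2S_t$. Hence
$$\varepsilon\le r-D_t<2S_t,\qquad D_{t+1}-D_t\le r-D_t<2S_t.$$
Now (12) gives $S_1\le1/9$ and $S_{t+1}\le(7S_t+2S_t)/18=S_t/2$. The number $Z$ of zooms therefore satisfies $Z+1\le\log_2(2/\varepsilon)$.

**Number of moves.** We claim that always $s_i\le4\eta$. Upward moves start from $y_i<1$, so as long as the claim holds, $y_i$ stays in $[0,1.2]$. Initially, and just after each division by $4$, we have $s_i\le\eta$. Until the next division, $y_i$ first decreases and then increases, travelling at most $2.4$. Thus $s_i\le3.4\eta$, and the claim persists.

If stem $i$ has made $N_i$ moves, then $s_i=\eta(1+\eta)^{N_i}4^{-Z}\le4\eta$. It follows that
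$$N_i\le\frac{(Z+1)\ln4}{\ln(1+\eta)}\le(20B+1)(Z+1)\ln4\le30B\log_2(2/\varepsilon).$$
These bounds hold for every finite initial part of the execution, and every alarm causes a move. So the total number of alarms is finite, and Lemma 1 completes the proof. ∎

## V. Conclusion

For a single origin-destination pair, with outflow limits and instantaneous communication, polylogarithmically many upstream signals per link bring the margin of resilience within any fixed fraction of $C$ of the residual capacity, on every topology. Against disturbances spread over time, logarithmically many are necessary on some topologies. In terms of depth, the worst-case gap decays exponentially in $k/L$. On tree-like networks whose exit links form a minimum cut and whose Strahler number $h$ is at least $3$, it decays exponentially in $k/h$.

The bounds in terms of size do not match. It remains open whether $O(\log m\,\log(1/\varepsilon))$ short signals suffice on every network. Communication delays, policies without outflow limits and several commodities are also not covered by our constructions.
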